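# A Short Proof of the Time Bound for Biased Pair Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BiSam algorithm of Campagna and Pagh finds similar pairs of items in a collection of transactions. Their main theorem says that its expected running time is near-linear in the input size plus the sum of all pairwise similarities, suitably scaled. They prove this by first determining the exact distribution of each pair's sample count. We show that this step can be left out. The theorem follows in two short paragraphs from the test that guards each insertion and the inequality $\Pr[r<x]\le x$. The proof uses no independence, no monotonicity, no property of the sorted order, and no case distinction.

## I. Introduction

Suppose we are given many sets of items, called transactions, and want the pairs of items whose similarity reaches a threshold $\Delta$. Counting every co-occurrence takes time quadratic in the size of each transaction. The algorithm BiSam of Campagna and Pagh [1] counts only a random sample of the co-occurrences, favoring those that involve rare items.

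For $m$ transactions of average size $b$ over $n$ items, a similarity measure $s$, and a sampling parameter $\mu$, their main result [1, Theorem 2] bounds the expected running time by

$$O\Big(mb\log n+\frac{\mu}{\Delta}\sum_{1\le i<j\le n}s(i,j)\Big). \tag{1}$$

This note gives a simpler proof of (1) for the same algorithm, under the same hypothesis.

### A. Previous work

*Biased pair sampling.* BiSam saves time by abandoning each scan of a transaction at the first pair that fails a random test. The proof in [1] has three stages:

1. Using the sorted order and the monotonicity of the sampling function, it shows that stopping early loses no pair that would have passed the test.
2. Using independence, it shows that a pair's sample count is either binomial or exact, depending on the pair [1, Lemma 1].
3. It bounds the mean in both cases, sums over pairs, and adds the cost of counting and sorting.

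The streaming follow-up [3] also explains the method through monotonicity and the binomial distribution. The journal version [2] is described in [1] as having stronger theoretical results. We did not have access to its proofs, so our comparison is with [1]. As [1] notes, a bound of this shape for the Jaccard measure is due to Cohen et al. [4].

*Sampling with one coin per pair.* Bosagh Zadeh and Goel [5, Theorem 2] and Bosagh Zadeh and Carlsson [6, Section 5] bound an expected number of sampled pairs by adding up sampling probabilities. Outside [1], this is the closest calculation to ours. Their samplers flip a coin for every pair in a transaction, so the probabilities are known by definition. The resulting bounds concern communication and do not give the running time (1).

*Threshold sampling.* Keeping an object when a uniform random number falls below its weight is a standard technique [7]. So is bounding the expected sample size by the total weight; see, for example, [8, Eq. (5)]. We use the same estimate.

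### B. Our results

Our observation is that an upper bound on time does not require knowing which pairs a scan reaches. It is enough that every sampled pair has passed its own test. This removes stages 1 and 2, and the two cases in stage 3, without putting any lemma in their place. We keep from [1] the summation over pairs and the routine accounting of costs.

The original proof is already short, and we claim no new probabilistic technique. The gain is a proof with fewer steps and fewer assumptions. It is contained entirely in Section III-A. Section IV shows that it applies in settings where [1, Lemma 1] is false, and that its one probabilistic assumption is necessary up to a constant factor.

### C. Notation

The transactions are nonempty sets $T_1,\dots,T_m\subseteq[n]$ of total size $mb$, where $n\ge2$. Write $S_i=\{t: i\in T_t\}$. The similarity $s(i,j)$ is symmetric and nonnegative. The algorithm is given parameters $\mu,\Delta>0$ and a nonnegative function $f$ associated with $s$. The hypothesis of [1, Theorem 2], with its constant named, is that for all $i\ne j$,

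$$|S_i\cap S_j|\,f(|S_i|,|S_j|,\Delta)\le C\,s(i,j)/\Delta. \tag{2}$$

For example, cosine similarity has $f(x,y,\Delta)=1/(\Delta\sqrt{xy})$ and $C=1$. Jaccard similarity with $\Delta\le1$ has $f(x,y,\Delta)=(1+\Delta)/(\Delta(x+y))$ and $C=2$.

As in [1], a hash table operation, an evaluation of $f$, and the generation of a random number each take constant time.

## II. The algorithm

We restate BiSam from [1]. It keeps a multiset $M$ of pairs in a hash table, and $M(i,j)$ denotes the multiplicity of $(i,j)$.

1. **Count.** Compute $c(i)=|S_i|$ for every item that occurs.

2. **Sample.** For each transaction, list its items as $a_1,\dots,a_h$ in nondecreasing order of $c$, with any fixed rule for ties. Draw a fresh number $r$ uniformly from $[0,1)$. For each $p=1,\dots,h$, scan $q=p+1,p+2,\dots$ and insert $(a_p,a_q)$ into $M$ as long as $q\le h$ and
$$r<\mu\,f(c(a_p),c(a_q),\Delta). \tag{3}$$
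The scan ends at the first failure.

3. **Report.** Output each pair $(i,j)$ in $M$ with $M(i,j)>\mu/2$ or $M(i,j)\,f(c(i),c(j),\Delta)\ge1$.

We call each insertion into $M$ a *sample*.

## III. Analysis of running time

### A. Running time in the standard model

Fix two items $i,j$ that occur together in $k\ge1$ transactions. Each of these transactions samples the pair at most once, counting both orders. By (3) and (2), it does so only if its random number satisfies

$$r<\frac{C\mu\,s(i,j)}{k\,\Delta}.$$

Since $\Pr[r<x]\le x$ for all $x\ge0$, the $k$ transactions together sample the pair at most $C\mu\,s(i,j)/\Delta$ times in expectation.

Each sample costs $O(1)$ time, for its test, its insertion, and at most one check in step 3. All other work is $O(\log n)$ for each of the $mb$ item occurrences: the occurrence is counted, is sorted in a list of at most $n$ items, and starts one scan, which has one failed test. Summing over occurrences and over pairs proves the theorem. ∎

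**Theorem 1** (Campagna and Pagh [1, Theorem 2]). *Let $T_1,\dots,T_m\subseteq[n]$ have total size $mb$, and suppose that (2) holds for a constant $C$. Then BiSam runs in expected time*

$$O\Big(mb\log n+\frac{\mu}{\Delta}\sum_{1\le i<j\le n}s(i,j)\Big).$$

*Discussion.* The two proofs use the following ingredients.

| Ingredient | Proof in [1] | This proof |
|---|---|---|
| Cost accounting and linearity of expectation | yes | yes |
| A sampled pair satisfies (3) | yes | yes |
| The converse, from sorting and monotonicity of $f$ | yes | no |
| Independence between transactions | yes | no |
| Exact distribution of $M(i,j)$ | yes | no |
| Separate cases $\mu f<1$ and $\mu f\ge1$ | yes | no |

The corollary drawn in [1] follows as it does there. If $\Delta$ is at least the average similarity, the sum in (1) is at most $\Delta\binom n2$.

**Corollary 2.** *If, in addition, $\Delta$ is at least the average pairwise similarity, BiSam runs in expected time $O(mb\log n+\mu n^2)$.*

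### B. Running time in the I/O model

Nothing from here on is needed for Theorem 1. We first apply the same count to the external memory implementation in [1].

Put $N=mb$. Let a block hold $B$ records and the memory hold $K$ records, where $2B\le K\le N$, and suppose that each transaction fits in memory. Sorting $y\ge K$ records takes $O(y\,\ell(y)/B)$ I/Os, where $\ell(y)=1+\log_{K/B}(y/K)$ [9].

The implementation sorts and scans the input and the samples a constant number of times. If there are $X$ samples and $Y=N+X$, it therefore uses $O(Y\ell(Y)/B)$ I/Os. Section III-A gives

$$\mathbb E[Y]\le L:=N+\frac{C\mu}{\Delta}\sum_{i<j}s(i,j).$$

Because $y\,\ell(y)$ is convex, we cannot simply replace $Y$ by its mean. Suppose that $K\ge B^2$, so that $\log_{K/B}K\le2$. Since $Y\le N+\binom N2\le N^2$,

$$\ell(Y)\le 1+2\log_{K/B}(N/K)+\log_{K/B}K\le3\,\ell(L).$$

The expected number of I/Os is thus $O(L\,\ell(L)/B)$. This is the bound of the companion result [1, Theorem 4] in the case $K\ge B^2$. Section IV-C removes that condition by a small change to the algorithm.

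## IV. Variants and extensions

### A. Weaker assumptions

The proof of Theorem 1 holds word for word for:

- any $f$ satisfying (2), monotone or not;
- any order of the items within each transaction;
- any joint distribution of the random numbers, provided each satisfies $\Pr[r<x]\le x$ for all $x\ge0$.

In this generality [1, Lemma 1] is false. For example, suppose BiSam reuses one uniform $r$ in every transaction. For the cosine measure, a pair with $k\ge2$ co-occurrences and $\mu f<1$ is then sampled either $0$ or $k$ times, each with positive probability. Its count is not binomial, yet the proof still gives (1).

These statements concern running time only. Monotonicity and independence remain relevant to the separate analysis of error probabilities in [1, Section IV], which we leave unchanged.

### B. Necessity of the remaining assumption

Suppose $r$ is drawn from some fixed distribution on $[0,1)$, and that (1) holds on all inputs for the cosine measure. Given $x>0$, take $m$ copies of the transaction $[n]$, with $\Delta=1$ and $\mu=xm$. Every similarity is $1$, and every test (3) reads $r<x$. Each sample takes at least one step, so

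$$m\binom n2\Pr[r<x]=O\Big(mn\log n+xm\binom n2\Big).$$

Dividing by $m\binom n2$ and letting $n\to\infty$ gives $\Pr[r<x]=O(x)$. Up to a constant factor, then, the only fact about $r$ that we used is itself a consequence of the bound.

### C. Small memories

In the setting of Section III-B, draw a fresh $r$ for every scan instead of every transaction. Within a transaction, each pair is still tested against one fixed uniform variable, so $\mathbb E[Y]\le L$ as before.

Now $X$ is a sum of independent variables with values in $[0,N]$, one for each scan. Hence $\operatorname{Var}(Y)\le N\,\mathbb E[X]\le L^2$, and $\mathbb E[Y^2]\le2L^2$. Since $\log_{K/B}z\le z$ for all $z>0$, we have $\ell(Y)\le\ell(L)+Y/L$. Therefore

$$\mathbb E[Y\ell(Y)]\le L\,\ell(L)+2L\le3L\,\ell(L).$$

This variant uses $O(L\,\ell(L)/B)$ I/Os in expectation, without the condition $K\ge B^2$.

## V. Conclusion

The running time of BiSam is controlled by the test in front of each insertion. The sorted order, the monotonicity of $f$, and the independence of the random numbers make the sample accurate, but none of them is needed to bound its cost.
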